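# When can random slopes be treated as observed? The exact Le Cam distance in linear mixed models with known or unknown noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the data of a linear mixed-effects model can be turned into a sample that no test distinguishes from an i.i.d. sample of the random slopes. The slope density is supported on $[0,1]$ and bounded away from zero, and its square root has Sobolev regularity $b>1/2$. Let $s^2\to0$ be the variance of the best equivariant estimator of one slope. For a known, time-reversible noise law satisfying a uniform integrability condition, $N$ individuals yield $N$ such synthetic slopes if and only if $s^2=o(N^{-\max\{1/b,\,5/(4b+2)\}})$. For $b>2$ the Le Cam distance equals $2\Phi(Cs^2N^{5/(4b+2)})-1+o(1)$, with an explicit constant $C$. Giving up a vanishing fraction of the sample relaxes the condition exactly to $s^2=o(N^{-1/b})$. The noise density need not be known when the errors are i.i.d. with finite variance. If their Fisher information is finite and the number of visits grows, the same distance is attained without it. With a fixed number of visits, at least four, the same thresholds are attained.

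**Keywords.** Asymptotic equivalence, deconvolution, Le Cam distance, linear mixed models, unknown noise.

## 1 Introduction

We observe $N$ individuals at the times $t_j=j\Delta$, $j\in\{0,\dots,J\}$, according to
$$Y_{k,j}=\alpha_k+\beta_kt_j+\epsilon_{k,j},\qquad k\in\{1,\dots,N\}.\tag{1}$$
The pairs $(\alpha_k,\beta_k)$ are i.i.d. The error vectors $(\epsilon_{k,j})_j$ are i.i.d. and independent of these pairs. The slopes have an unknown density $f$, and the conditional law of $\alpha_k$ given $\beta_k$ is arbitrary. The design $(J,\Delta)$ may depend on $N$.

Practitioners often estimate each random effect and then analyze the estimates as if they were the effects. This can mislead, as is well documented in pharmacokinetics (Savic and Karlsson, 2009). Deconvolution is a rigorous alternative (Comte and Samson, 2012), but its rates are slow. Dion (2014) showed that a long follow-up removes this drawback. If $J\Delta\gtrsim N^{1/(2b+1)}$, a density of regularity $b$ is estimated at the rate available when the $\beta_k$ are observed. Related effects of a vanishing noise were studied by Fan (1992), Delaigle (2008) and van Es and Gugushvili (2010).

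Each of these results concerns one estimation problem. They leave open whether the study is really as informative as the slopes themselves. We ask when there is a randomized map from the data to variables $\tilde\beta_1,\dots,\tilde\beta_N$ whose joint law is close to $f^{\otimes N}$ in total variation. When such a map exists, every test, confidence set or estimator designed for direct observations can be applied to the $\tilde\beta_k$. Its error probabilities, and its risk for any loss in $[0,1]$, change by at most that distance.

We solve this problem for smooth densities on $[0,1]$ that are bounded away from zero, which is the usual setting for comparing density experiments. Take for instance i.i.d. errors with finite variance and finite Fisher information $I$, let $J\to\infty$, and let $b>2$. The smallest achievable distance is
$$2\Phi\left(\frac{12\,C_{b,L}\,N^{5/(4b+2)}}{I\,J^3\Delta^2}\right)-1+o(1),$$
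where $\Phi$ is the standard normal distribution function and $C_{b,L}$ is explicit. The lower bound holds for a statistician who knows the noise density. The upper bound is attained by one who does not.

The exponent has a simple origin. At frequency $l$ the model loses a fraction of order $l^2s^2$ of the information, where $s$ is the standard error of one slope. About $m=N^{1/(2b+1)}$ frequencies can be estimated, and their losses add up in squares to $s^4m^5$. This sum can be large while each loss is small. Equivalence is therefore strictly more demanding than estimation at the direct rate.

Section 2 gives the construction and the main results (Theorems 4, 5 and 7). Section 3 compares them with earlier work, and Section 4 lists their limits. Proofs are in Section 5.

## 2 Construction of a synthetic sample, distance bounds and adaptive results

Let $\|\cdot\|$ be the norm of $\mathbb L^2[0,1]$, and let $\varphi_0=1$ and $\varphi_l(x)=\sqrt2\cos(\pi lx)$. We write $h_l=\int_0^1h\varphi_l$ and $|h|_r^2=\sum_{l\ge1}(\pi l)^{2r}h_l^2$. Functions on $[0,1]$ are extended to even, 2-periodic functions on $\mathbb R$. Fix $b>1/2$, $L>0$ and $c_0\in(0,1)$, and set
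$$\mathcal F=\{f\text{ density on }[0,1]:\ f\ge c_0,\ |\sqrt f|_b^2\le L\}.$$
Sobolev spaces of index larger than $1/2$ are algebras, so $|f|_b$ is bounded on $\mathcal F$. If $b>2$, then $f$ and $\sqrt f$ are uniformly bounded and Lipschitz. The quantity of interest is
$$\delta_N(n)=\inf_M\ \sup\ \|\mathcal L(M(Y))-f^{\otimes n}\|_{TV},\qquad\delta_N=\delta_N(N).$$
The infimum is over Markov kernels $M$. The supremum is over $f\in\mathcal F$ and over the conditional law of $\alpha_k$.

We drop the index $k$ when one individual is considered. Let $R$ be the vector of second differences $Y_{j+1}-2Y_j+Y_{j-1}$, which depends on the errors only. Let $\hat\beta^{LS}$ be the least squares slope. The estimator of Pitman (1939) is
$$\hat\beta=\hat\beta^{LS}-\mathbb E[\hat\beta^{LS}-\beta\mid R]=:\beta+e,\qquad s^2:=\mathbb E[e^2].$$
It satisfies $\mathbb E[e\mid R]=0$. Call an estimator equivariant if adding $a+a't_j$ to the responses adds $a'$ to it. Every such estimator differs from $\hat\beta$ by a function of $R$, so its quadratic risk is at least $s^2$. We use two assumptions.

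**(A1)** The vector $(\epsilon_0,\dots,\epsilon_J)$ is centered, has a density and finite variances, and has the same law as $(\epsilon_J,\dots,\epsilon_0)$.

**(A2)** $s\to0$, and $\lim_{A\to\infty}\limsup_{N\to\infty}s^{-2}\,\mathbb E[e^2\mathbf 1_{|e|>As}]=0$.

Reversing time changes $e$ into $-e$, so $e$ is symmetric under (A1). Both assumptions hold for nondegenerate stationary Gaussian errors as soon as $s\to0$. For i.i.d. errors with a fixed centered density $f_\epsilon$ of finite variance, we single out two regimes.

**(S)** $J\ge1$ is fixed and $\Delta\to\infty$.

**(D)** $J\to\infty$ and $J^3\Delta^2\to\infty$, and $f_\epsilon$ is absolutely continuous with $I=\int f_\epsilon'^2/f_\epsilon<\infty$.

**Proposition 1.** *Assumptions (A1) and (A2) hold in both regimes. Under (S), $s^2\Delta^2$ is a positive constant. Under (D), $s^2\sim12/(IJ^3\Delta^2)$.*

### 2.1 Folded estimates

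In this subsection and the next, $\beta_k+e_k$ is any estimate whose error is symmetric and independent of $\beta_k$. Define
$$\tau^2=\mathbb E[e^2\wedge1],\qquad Kh(x)=\mathbb E[h(x+e)],\qquad\kappa_l=\mathbb E[\cos(\pi le)].$$
Then $K\varphi_l=\kappa_l\varphi_l$, and
$$0\le1-\kappa_l\le\min\{2,\ \pi^2l^2\tau^2/2\}.\tag{2}$$
Let $X_k$ be the distance from $\beta_k+e_k$ to $2\mathbb Z$. Since $\mathbb E[\varphi_l(X_k)]=\kappa_lf_l$, the $X_k$ are i.i.d. on $[0,1]$ with density $Kf\ge c_0$.

**Proposition 2.** *For $f\in\mathcal F$, $\|(Kf)^{\otimes N}-f^{\otimes N}\|_{TV}\le C\sqrt N\,\tau^{b\wedge2}$.*

This bound gives the right threshold when $b\le2$. For smoother densities the sample must be corrected.

### 2.2 The corrected sample

Let $b>2$. We use the following consequence of Theorem 1.1 of Nussbaum (1996). Consider the densities $h$ on $[0,1]$ with a given positive lower bound and a given Lipschitz constant. There are Markov kernels that transform an $n$-sample from $h$ into the sequence
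$$\big(2(\sqrt h)_l+n^{-1/2}\xi_l\big)_{l\ge0},\qquad\xi_l\text{ i.i.d. }\mathcal N(0,1),$$
and back, with total variation errors tending to zero uniformly in $h$.

Set $m=N^{1/(2b+1)}$, $N_0=\lceil N/m\rceil$ and $N_1=N-2N_0$. The first $N_0$ individuals are kept for Section 2.4. The next $N_0$ form the pilot group, and the last $N_1$ form the main group. We assume that $N_0$ i.i.d. copies $W_k$ of $e$ are available, independent of the main group. When the noise law is known, they are simulated.

1. Let $\hat K$ be the operator $K$ associated with the symmetrized empirical law of the $W_k$, and let $\hat\kappa_l$ be its multipliers. Let $\tilde f$ be the projection estimator of $Kf$ on $\varphi_0,\dots,\varphi_{m_0}$ computed from the pilot group, with $m_0=\lceil N_0^{1/(2b+1)}\rceil$. Let $\hat f$ minimize $\|\hat Kh-\tilde f\|$ over a finite $m_0^{-b}$-net of $\mathcal F$ in $\mathbb L^2$.
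2. Apply Nussbaum's kernel to the $X_k$ of the main group.
3. Subtract from the resulting sequence the coefficients of $2\big((\hat K\hat f)^{1/2}-\hat K(\hat f^{1/2})\big)$.
4. Multiply coordinate $l$ by $(N_1/N)^{1/2}c_l^{-w_l}$, where $c_l=\hat\kappa_l(N_1/N)^{1/2}$ and
$$w_l=\begin{cases}1&\text{if }l\le m^{7/8},\\ \big(1-(\pi l/y)^{b-2}\big)_+&\text{otherwise,}\end{cases}\qquad y^{2b+1}=\frac{2\pi(b+3)(2b+1)}{b-2}\,LN.$$
If $c_l\le0$ for some $l$ with $w_l>0$, the output is arbitrary.
5. Apply Nussbaum's reverse kernel with sample size $N$.

Step 3 makes the problem linear in $\sqrt f$. Step 4 trades a bias in the mean against an excess of variance. Define
$$C_{b,L}=\frac12\left(\frac{b-2}{10\pi(b+3)}\right)^{1/2}\left(\frac{2\pi(b+3)(2b+1)L}{b-2}\right)^{5/(4b+2)}.\tag{3}$$

**Proposition 3.** *Let $b>2$.*

*(i) For every $\lambda>0$, the output of Steps 1–5 is within $2\Phi(C_{b,L}\lambda)-1+o(1)$ of $f^{\otimes N}$ in total variation. This holds uniformly over $f\in\mathcal F$ and over symmetric laws of $e$ with $\tau^2m^{5/2}\le\lambda$.*

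*(ii) Let $\eta\in(0,1)$ and $n=\lfloor(1-\eta)N\rfloor$. A variant of these steps, which also does not use the law of $e$, has an output within $o(1)$ of $f^{\otimes n}$, uniformly on $\mathcal F$, whenever $N\tau^{2b}\to0$.*

### 2.3 The exact distance

Here the noise law is known, and it may depend on $N$. No procedure improves on the one above.

**Theorem 4.** *Let (A1) and (A2) hold and let $b>2$. Then*
$$\delta_N=2\Phi\big(C_{b,L}\,s^2N^{5/(4b+2)}\big)-1+o(1).$$

The next result covers every regularity. It also shows what is gained by asking for slightly fewer than $N$ slopes.

**Theorem 5.** *Let (A1) and (A2) hold and let $b>1/2$. Then $\delta_N(\lfloor(1-\eta)N\rfloor)\to0$ for every $\eta\in(0,1)$ if and only if $Ns^{2b}\to0$. If $b\le2$, this condition is also equivalent to $\delta_N\to0$.*

Combining both theorems with Proposition 1 gives the designs for which the slopes can be treated as observed.

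**Corollary 6.** *Under (A1) and (A2), $\delta_N\to0$ if and only if $s^2N^{\max\{1/b,\,5/(4b+2)\}}\to0$. In regimes (S) and (D), this condition reads*
$$J^3\Delta^2\gg N^{\max\{1/b,\ 5/(4b+2)\}}.$$

### 2.4 Case of unknown noise density

Let the errors be i.i.d. and let $J\ge3$. We need an estimator that is efficient for the unknown $f_\epsilon$, together with exact copies of its error. The symmetry of the design supplies the copies, and the copies let us select the estimator.

Let $J'=\lfloor(J+1)/2\rfloor$. Consider the first $J'$ even visits and the first $J'$ odd visits. Both sets have the same centered times $t'_1,\dots,t'_{J'}$, with $S'=\sum_it_i'^2=\Delta^2J'(J'^2-1)/3$. For a compactly supported $C^2$ function $\chi$, compute on each set
$$(\text{least squares slope})+\frac1{S'}\sum_{i=1}^{J'}t'_i\,\chi(\hat r_i),$$
where the $\hat r_i$ are the least squares residuals of that set. Call the two results $\beta+e'$ and $\beta+e''$. The statistic is equivariant and changes sign under time reversal. Hence $e'$ and $e''$ are i.i.d. and symmetric. It follows that the average $\beta+(e'+e'')/2$ has an error with exactly the law of
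$$W=(e'-e'')/2,$$
and $W$ is observed.

Fix a sequence $\chi_1=0,\chi_2,\dots$ of such functions that is dense in $C_c(\mathbb R)$ for the uniform norm. Among $\chi_1,\dots,\chi_{\lfloor\log N\rfloor}$, select the one that minimizes the empirical mean of $W^2\wedge1$ over the first $N_0$ individuals. Then run Steps 1–5 with the corresponding average, taking the $W_k$ from the pilot group.

**Theorem 7.** *(i) Let $b>2$. This procedure does not depend on $f_\epsilon$. For every $f_\epsilon$ and every design satisfying (D), its output $\tilde\beta$ satisfies*
$$\sup\|\mathcal L(\tilde\beta)-f^{\otimes N}\|_{TV}=\delta_N+o(1)=2\Phi\left(\frac{12\,C_{b,L}N^{5/(4b+2)}}{IJ^3\Delta^2}\right)-1+o(1).$$

*(ii) Let $b>1/2$, and assume (D), or (S) with $J\ge3$. The convergences to zero asserted in Theorem 5 and Corollary 6 are achieved, under the same conditions, by kernels that do not depend on $f_\epsilon$.*

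## 3 Comparisons with previous results

For $b>2$, four goals lead to four different requirements on $s$.

| Goal | Requirement |
|---|---|
| $\mathbb L^2$-risk of order $N^{-2b/(2b+1)}$ | $s^2\lesssim N^{-2/(2b+1)}$ suffices |
| All but a vanishing fraction of $N$ slopes | iff $s^2\ll N^{-1/b}$ |
| $N$ slopes | iff $s^2\ll N^{-5/(4b+2)}$ |
| $N$ slopes, using the uncorrected $X_k$ | iff $s^2\ll N^{-1/2}$ |

For the first line, divide the empirical coefficients of the $X_k$ by $\kappa_l$ and cut off at a small multiple of $m$. With two visits, $s\asymp1/(J\Delta)$, and this is the condition of Dion (2014), obtained there for Sobolev classes on $\mathbb R$. Theorem 4 shows that $\delta_N\to1$ when $s\asymp N^{-1/(2b+1)}$. The direct rate can thus be reached while the two experiments are as far apart as possible.

The last line follows from Proposition 2 and from the bias $(\kappa_1-1)f_1\sim-\pi^2s^2f_1/2$ of the empirical mean of $\varphi_1(X_k)$. The same condition $Ns^4\to0$ appears in Jochmans and Weidner (2019) for the empirical distribution function of noisy estimates. Their bias correction relaxes it to $Ns^8\to0$, and allows heteroskedastic errors. For $b>9/2$ our condition is weaker than $Ns^8\to0$, and it covers all bounded losses at once. Chen, Deb and Ignatiadis (2026) compare approximately normal estimates with exactly normal ones, whereas our benchmark has no noise.

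Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance between density estimation and white noise. Their lower bound, like ours, is Bayesian. Lou, Bresler and Pananjady (2024) transform location models with known noise one observation at a time. Our map pools the individuals in order to exploit the smoothness of $f$.

Several ingredients are borrowed. The weights and the prior are those of Pinsker (1980), here for the second derivative of $\sqrt f$. Wager (2015) combined Pinsker's theorem with local asymptotic normality in deconvolution. That $o(N/\sqrt m)$ individuals can be discarded at no cost belongs to the theory of additional observations (Le Cam, 1974; Mammen, 1986; Low and Zhou, 2007; Axelrod et al., 2022). Estimating the noise from an error sample or from differences follows Neumann (1997) and Delaigle, Hall and Meister (2008). One-step estimators with an estimated score go back to Stone (1975) and Bickel (1982).

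## 4 Concluding remarks

The proofs of Theorems 4 and 5 use only that the invariant part of the data is $(R,\beta+e)$, with $e$ symmetric, $\mathbb E[e\mid R]=0$ and (A2). They therefore apply to the intercepts when the error vector is symmetric and the slopes are an arbitrary nuisance. For i.i.d. $\mathcal N(0,\sigma^2)$ errors, one then has $s^2\sim4\sigma^2/J$. The intercepts can be treated as observed if and only if $J\gg N^{\max\{1/b,\,5/(4b+2)\}}$, whatever $\Delta$. This bears on the question about $f_\alpha$ raised by Dion (2014).

Our procedures depend on $(b,L,c_0)$, and the $\tilde\beta_k$ are not predictions for particular individuals. We have not treated densities that vanish or have unbounded support, nor the joint law of $(\alpha,\beta)$. With unknown noise and fixed $J$, we obtain the thresholds for $J\ge3$ but not the exact distance.

## 5 Proofs

The letter $C$ denotes constants that do not depend on $N$ or $f$.

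### 5.1 Proof of Proposition 2

Let $r=b\wedge2$. By (2), $(1-\kappa_l)^2\le4(\pi l\tau)^{2r}$, so $\|Kf-f\|\le2\tau^r|f|_r$. Both densities are at least $c_0$, so their Hellinger distance is at most $C\tau^r$. Squared Hellinger distances are subadditive over products. $\square$

### 5.2 A Gaussian lemma

**Lemma 8.** *Let $Q=\bigotimes_l\mathcal N(0,1)$ and $P=\bigotimes_l\mathcal N(\mu_l,1+\nu_l)$. Suppose that $\max_l|\nu_l|\to0$ and that $V=\sum_l(\mu_l^2+\nu_l^2/2)$ is bounded. Then $\|P-Q\|_{TV}=2\Phi(\sqrt V/2)-1+o(1)$.*

*Proof.* Under $Q$,
$$\log\frac{dP}{dQ}=\sum_l\frac{\mu_l\xi_l+\nu_l(\xi_l^2-1)/2}{1+\nu_l}-\frac V2+o(1).$$
The characteristic function of $a\xi+a'(\xi^2-1)$ at $t$ is
$$e^{-ita'}(1-2ita')^{-1/2}\exp\{-t^2a^2/(2-4ita')\}.$$
Taking the product over $l$ shows that the sum is asymptotically $\mathcal N(0,V)$. We conclude with $\|P-Q\|_{TV}=\mathbb E_Q(1-dP/dQ)_+$. $\square$

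### 5.3 Proof of Proposition 3

Write $g=\sqrt f$ and $\hat g=\sqrt{\hat f}$. For (ii) we take $N_0=\lfloor\eta N/4\rfloor$ and keep Steps 1–3. In both cases $N\tau^{2b}\to0$, so $m_0\tau\to0$. All $O_P$ and $o_P$ terms below are uniform.

**The pilot estimates.** Let $\zeta^2=\sum_{l\ge1}(\pi l)^{-2b}(\hat\kappa_l-\kappa_l)^2$. By (2),
$$\operatorname{Var}(\cos\pi lW)\le\mathbb E(1-\cos\pi lW)^2\le2(1-\kappa_l)\le\pi^2l^2\tau^2.$$
Consequently
$$\mathbb E[\zeta^2]\le C\tau^2/N_0,\qquad\|(\hat K-K)h\|\le\zeta|h|_b\quad\text{for all }h.\tag{4}$$
We also have $\mathbb E\|\tilde f-Kf\|^2\le2m_0/N_0+Cm_0^{-2b}\le Cm_0^{-2b}$. The definition of $\hat f$ gives
$$\|K(\hat f-f)\|\le2\|\tilde f-Kf\|+C\zeta+m_0^{-b}=O_P(m_0^{-b}).$$
For $l\le m_0$ we have $\kappa_l\ge1/2$. The frequencies $l>m_0$ contribute at most $Cm_0^{-b}$ to $\|\hat f-f\|$. Hence $\|\hat g-g\|\le C\|\hat f-f\|=O_P(m_0^{-b})$. By interpolation,
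$$|\hat g-g|_1\le\|\hat g-g\|^{1-1/b}\,|\hat g-g|_b^{1/b}=O_P(m_0^{1-b}).\tag{5}$$

**Linearization.** Put $v_h(x)=\operatorname{Var}h(x+e)$ and
$$B_K(g)=\sqrt{K(g^2)}-Kg=\frac{v_g}{\sqrt{K(g^2)}+Kg}.$$
We need three facts.

- For bounded Lipschitz $h$, $\sup v_h\le C\tau^2$.
- For any $h$, $\int_0^1v_h=\sum_l(1-\kappa_l^2)h_l^2\le\tau^2|h|_1^2$.
- By the Cauchy–Schwarz inequality, $|v_g-v_{\hat g}|\le(v_{g-\hat g}\,v_{g+\hat g})^{1/2}$.

The denominators of $B_K(g)$ and $B_K(\hat g)$ are at least $2\sqrt{c_0}$, and they differ by at most $C\|g-\hat g\|$ in norm. Therefore
$$\|B_K(g)-B_K(\hat g)\|\le C\tau^2\big(|g-\hat g|_1+\|g-\hat g\|\big).$$
By (4), $\|B_K(\hat g)-B_{\hat K}(\hat g)\|+\|Kg-\hat Kg\|\le C\zeta$. With (5), we obtain
$$\sqrt N\,\big\|\sqrt{Kf}-B_{\hat K}(\hat g)-\hat Kg\big\|=O_P\Big(\sqrt N\tau^2m_0^{1-b}+\tau\sqrt{N/N_0}\Big).\tag{6}$$
In case (i) the two terms are $O(m^{-(b+2)/(2b+1)})$ and $O(m^{-3/4})$. In case (ii) they are $O(N^{-(b+2)/(2b(2b+1))})$ and $O(\tau)$. So (6) is $o_P(1)$.

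The density $Kf$ inherits the lower bound and the Lipschitz constant of $f$, so Nussbaum's theorem applies in Step 2. Given the pilot data, the output of Step 3 is thus within $o_P(1)$ in total variation of
$$Z_l=2\hat\kappa_lg_l+N_1^{-1/2}\xi_l,\qquad l\ge0.\tag{7}$$
Let $\hat\tau^2$ be the empirical mean of the $W_k^2\wedge1$. It has mean $\tau^2$ and variance at most $\tau^2/N_0$. Inequality (2) holds for $\hat\kappa_l$ and $\hat\tau$.

**Proof of (i).** We have $\hat\tau^2m^{5/2}\le\lambda+o_P(1)$. Let $x_l=1-c_l$, so that $0\le x_l\le\pi^2l^2\hat\tau^2/2+3/m$ for large $N$. Hence
$$\max_{l\le m^{7/8}}x_l=O_P(m^{-3/4}),\qquad x_l\le\tfrac12(\lambda+o_P(1))\,m^{-5/2}(\pi l)^2\quad\text{for }l>m^{7/8}.$$
In particular $x_l\to0$ uniformly over the $l$ with $w_l>0$.

Step 4 turns (7) into independent variables $\mathcal N(2c_l^{1-w_l}g_l,\ c_l^{-2w_l}/N)$. The target is $\mathcal N(2g_l,1/N)$. We apply Lemma 8 with
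$$\mu_l=2\sqrt N(c_l^{1-w_l}-1)g_l,\qquad\nu_l=c_l^{-2w_l}-1.$$
For $l\le m^{7/8}$, $\mu_l=0$, and these indices contribute $O_P(m^{-5/8})$ to $V$. For the others,
$$|\mu_l|\le(2+o_P(1))\sqrt N(1-w_l)x_l|g_l|,\qquad|\nu_l|\le(2+o_P(1))w_lx_l.$$
Since $(\pi l)^4(1-w_l)^2\le y^{4-2b}(\pi l)^{2b}$, we get
$$V\le\frac{\lambda^2}{m^5}\left(NLy^{4-2b}+\frac{y^5}{2\pi}\int_0^1x^4(1-x^{b-2})^2dx\right)+o_P(1).$$
The integral equals $2(b-2)^2/\{5(b+3)(2b+1)\}$. By the definition of $y$, the bracket equals $(b-2)y^5/\{10\pi(b+3)\}$. Thus $V\le4C_{b,L}^2\lambda^2+o_P(1)$. We apply Lemma 8, average over the pilot data, and use Nussbaum's theorem for Step 5.

**Proof of (ii).** Choose $\rho\in(0,1/\pi)$ such that $(1-\pi^2\rho^2/2)^2(1-\eta/2)\ge1-\eta$. For $l\le\rho/\hat\tau$ we have $N_1\hat\kappa_l^2\ge n$. Dividing $Z_l$ by $\hat\kappa_l$ and adding independent noise then gives exactly $\mathcal N(2g_l,1/n)$. For larger $l$ we output independent $\mathcal N(0,1/n)$ variables. The total variation error is at most
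$$\sqrt n\,\Big(\sum_{l>\rho/\hat\tau}g_l^2\Big)^{1/2}\le C\sqrt N\hat\tau^b=o_P(1).$$
We finish with Nussbaum's reverse kernel for sample size $n$. $\square$

### 5.4 Preparation for the lower bounds

Let $D=(Y_j-Y_0)_j$, which is in one-to-one correspondence with $(R,\beta+e)$. Take $\alpha$ uniform on $[-A,A]$ and independent of everything else. The law of $(Y_0,D)$ is then within $\mathbb E|\epsilon_0|/(2A)$ of the law of $(\alpha,D)$, for every $f$. Letting $A\to\infty$ for fixed $N$ shows that $\delta_N(n)$ is the deficiency of $(D_1,\dots,D_N)$ with respect to an $n$-sample from $f$. Conversely, $D$ can be simulated from $\beta$. So $\delta_N$ is the Le Cam distance between these two experiments.

We write $\mathbb E_0$ and $P_0$ when $\beta$ is uniform on $[0,1]$. The first lemma computes the information lost at each frequency.

**Lemma 9.** *Assume (A1) and (A2). For every $\varepsilon>0$ there is $\rho>0$ such that, for large $N$, every cosine polynomial $u$ of degree $q\le\rho/s$ satisfies*
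$$(1-\varepsilon)s^2\|u'\|^2\le\mathbb E_0\operatorname{Var}(u(\beta)\mid D)\le s^2\|u'\|^2.$$

*Proof.* For the upper bound, use the estimator $u(\beta+e)$. Its risk is $2\sum_l(1-\kappa_l)u_l^2\le s^2\|u'\|^2$.

For the lower bound, let $E=\{|e|\le As\}$. The change of variable $x=\beta+e$ shows that any estimator $c(\beta+e,R)$ has risk at least
$$\int_{As}^{1-As}\mathbb E\big[(u(x-e)-c(x,R))^2\mathbf 1_E\big]dx.\tag{8}$$
Replace $u(x-e)$ by $u(x)-eu'(x)$. Since $\|u''\|\le\pi q\|u'\|$, this changes the square root of (8) by at most $\pi A^2\rho s\|u'\|/2$. The modified integral is at least
$$\int_{As}^{1-As}u'(x)^2dx\ \cdot\ \mathbb E\Big[\min_c\mathbb E[(e-c)^2\mathbf 1_E\mid R]\Big].$$
The first factor is at least $(1-4A\rho)\|u'\|^2$, because $\sup u'^2\le2q\|u'\|^2$.

For the second factor, let $p_R=\mathbb P(E^c\mid R)$ and $T_R=\mathbb E[e^2\mathbf 1_{E^c}\mid R]$. We claim that the minimum is at least $\mathbb E[e^2\mid R]-2T_R$.

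- If $p_R\le1/2$, the minimum equals $\mathbb E[e^2\mid R]-T_R-\mathbb E[e\mathbf 1_E\mid R]^2/(1-p_R)$. Since $\mathbb E[e\mid R]=0$, we have $\mathbb E[e\mathbf 1_E\mid R]^2=\mathbb E[e\mathbf 1_{E^c}\mid R]^2\le p_RT_R$, which gives the claim.
- If $p_R>1/2$, then $\mathbb E[e^2\mathbf 1_E\mid R]\le A^2s^2p_R\le T_R$, so the claimed bound is nonpositive.

The second factor is therefore at least $s^2-2\mathbb E[e^2\mathbf 1_{E^c}]$. Choose $A$ large using (A2), and then $\rho$ small. $\square$

Let $\mathcal A$ be a set of $p$ positive integers and $\psi=(\varphi_l)_{l\in\mathcal A}$. For $a\in\mathbb R^{\mathcal A}$, set
$$f_a=\Big(\sqrt{1-|a|^2/4}+a^\top\psi/2\Big)^2.$$
Let $\bar\psi=\mathbb E_0[\psi(\beta)\mid D]$, and let $G$ be its covariance matrix under $P_0$. By the variance decomposition,
$$a^\top Ga=|a|^2-\mathbb E_0\operatorname{Var}(a^\top\psi(\beta)\mid D).\tag{9}$$

**Lemma 10.** *Suppose that $p=O(N^{1/5})$, $n\asymp N$ and $G\succeq\mathrm{Id}/2$. On the parameter set $\{|a|^2\le Cp/N\}$, the Le Cam distance between $n$ i.i.d. copies of $D$ under $f_a$ and one observation from $\mathcal N(a,(nG)^{-1})$ tends to zero. The same holds for $n$ copies of $\beta$, with $G=\mathrm{Id}$.*

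*Proof.* The argument applies to any randomization $D$ of $\beta$, including $D=\beta$. Let $r=\sqrt{Cp/N}$ and $\varsigma=r\sqrt{2p}$. Then $|a^\top\psi|$ and $|a^\top\bar\psi|$ are at most $\varsigma\to0$, and $\|f_a-1-a^\top\psi\|=O(\varsigma r)$.

Consider three laws of $D$. The true law has $P_0$-density $\mathbb E_0[f_a(\beta)\mid D]$. The law $P'_a$ has density $1+a^\top\bar\psi$. The law $P''_a$ has density proportional to $\exp(a^\top\bar\psi)$. These densities are uniformly close to $1$ and differ by $O(\varsigma r)$ in $\mathbb L^2(P_0)$. Their $n$-fold products therefore differ in total variation by $O(\sqrt N\varsigma r)=O(p^{3/2}/\sqrt N)=o(1)$.

Adjoin an independent $\xi\sim\mathcal N(0,\mathrm{Id})$, and set
$$T=n^{-1/2}\sum_{k=1}^n\bar\psi(D_k)+\varrho\,\xi,\qquad\varrho=\frac1{\sqrt p\log N}.$$
Giving $\xi$ the mean $\varrho\sqrt n\,a$ costs $O(1/\log N)$ in total variation. Under $(P''_a)^{\otimes n}\otimes\mathcal N(\varrho\sqrt n\,a,\mathrm{Id})$, the likelihood ratio is proportional to $\exp(\sqrt n\,a^\top T)$, so $T$ is sufficient. The experiment is thus within $o(1)$ of the observation of $T$ under $(P'_a)^{\otimes n}\otimes\mathcal N(0,\mathrm{Id})$.

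Under $P'_a$, the vector $\bar\psi$ has mean $Ga$ and a covariance $G_a$ with $\|G_a-G\|_{op}\le\varsigma+r^2$. We replace the summands of $T$ one at a time by Gaussian vectors with the same first two moments. After $k$ replacements, the sum contains an independent Gaussian term with covariance at least $v_k\mathrm{Id}$, where $v_k=\varrho^2+k/(4n)$. The convolution of an indicator function with this term has third directional derivatives bounded by $Cv_k^{-3/2}$, in any dimension. Each summand has centered third absolute moment $O((p/n)^{3/2})$. By Taylor's formula, the total variation error is at most
$$C(p/n)^{3/2}\sum_{k=0}^{n-1}v_k^{-3/2}=O\big(p^2\log N/\sqrt N\big)=o(1).$$
Finally, replacing the covariance $G_a+\varrho^2\mathrm{Id}$ by $G$ costs $O(\sqrt p(\varsigma+\varrho^2))=o(1)$. So $T$ is within $o(1)$ of $\mathcal N(\sqrt nGa,G)$, which is equivalent to $\mathcal N(a,(nG)^{-1})$. $\square$

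For large $N$, such an $f_a$ belongs to $\mathcal F$ as soon as $\sum_l(\pi l)^{2b}a_l^2\le4L$.

### 5.5 Proof of Theorem 4

It suffices to consider subsequences along which $s^2m^{5/2}\to\lambda\in[0,\infty]$. The upper bound is trivial if $\lambda=\infty$. Otherwise it follows from Proposition 3(i) applied to Pitman's estimator, since $\tau\le s$. For the lower bound we may assume that $\lambda>0$.

**Reduction to a Gaussian problem.** Let $z=y$ if $\lambda<\infty$. Otherwise let $z=Bs^{-4/5}$, where $B$ is an arbitrary constant. In both cases $z\to\infty$, $z\le y$ eventually, $sz\to0$, and $s^4z^5$ has a positive finite limit. Fix $\varepsilon\in(0,1)$, and set
$$\mathcal A=\{l:\varepsilon z\le\pi l<z\},\qquad\omega_l=(1-\varepsilon)(\pi ls)^2,\qquad\omega^*=\max_{\mathcal A}\omega_l\to0.$$
Lemma 9 and (9) give $\mathrm{Id}/2\preceq G\preceq\operatorname{diag}(1-\omega_l)$. Put $\vartheta=\sqrt Na$. By Lemma 10, $\delta_N+o(1)$ is at least the deficiency of
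$$Z_l=\vartheta_l+(1-\omega_l)^{-1/2}\xi_l\qquad\text{with respect to}\qquad Z^0_l=\vartheta_l+\xi_l,\qquad l\in\mathcal A,$$
on the set $\Theta=\{|\vartheta|^2\le Cp,\ \sum_l(\pi l)^{2b}\vartheta_l^2\le4NL\}$.

**The prior.** In this proof, let $w_l=1-(\pi l/z)^{b-2}$ and $\gamma_l=2w_l/(1-w_l)$. Draw independent $\vartheta_l\sim\mathcal N(0,\gamma_l)$. The $\gamma_l$ are bounded, and
$$\sum_l(\pi l)^{2b}\gamma_l\sim\frac{2z^{2b+1}}\pi\int_\varepsilon^1(x^{b+2}-x^{2b})\,dx.$$
With $z=y$ and $\varepsilon=0$, the right side would equal $4NL$. By the law of large numbers, $\mathbb P(\vartheta\in\Theta)\to1$ if the constant $C$ is large enough. Moreover
$$\frac12\sum_l\omega_l^2w_l\longrightarrow V:=\frac{(1-\varepsilon)^2}{2\pi}\lim(s^4z^5)\int_\varepsilon^1x^4(1-x^{b-2})\,dx.$$

**A test that works against every kernel.** Define
$$\Lambda(\vartheta,x)=\frac12\sum_l\omega_l\big\{w_lx_l^2-(1+w_l)\vartheta_lx_l+\vartheta_l^2-w_l\big\}.$$
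For $x=Z^0$, the bracket equals $w_l(\xi_l^2-1)-(1-w_l)\vartheta_l\xi_l$. It is centered with variance $2w_l$. For $x=Z$, the same formula holds with $\xi_l$ replaced by $(1-\omega_l)^{-1/2}\xi_l$, and the mean becomes $w_l\omega_l/(1-\omega_l)$. Lyapunov's theorem gives
$$\Lambda(\vartheta,Z^0)\Rightarrow\mathcal N(0,V),\qquad\Lambda(\vartheta,Z)\Rightarrow\mathcal N(V,V).\tag{10}$$

Now let $x$ be the output of any Markov kernel applied to $Z$. Given $(Z,x)$, the $\vartheta_l$ are independent and Gaussian, with means and variances
$$\bar\vartheta_l=\frac{\gamma_l(1-\omega_l)}{1+\gamma_l(1-\omega_l)}Z_l,\qquad\frac{\gamma_l}{1+\gamma_l(1-\omega_l)}\le2w_l.$$
Put $x_l^*=(1+w_l)\bar\vartheta_l/(2w_l)$, $d_l=x_l-x_l^*$ and $\Gamma=\frac12\sum_l\omega_lw_ld_l^2$. Expanding the square gives
$$\Lambda(\vartheta,x)-\Lambda(\vartheta,x^*)=\Gamma-\frac12\sum_l\omega_l(1+w_l)(\vartheta_l-\bar\vartheta_l)d_l.\tag{11}$$
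Given $(Z,x)$, this has mean $\Gamma\ge0$ and variance at most $4\omega^*\Gamma$. By Chebyshev's inequality, it falls below $-t<0$ with conditional probability at most $4\omega^*\Gamma/(\Gamma+t)^2\le\omega^*/t$.

For the particular choice $x=Z$, we have $d_l=\omega_lZ_l/\{1+\gamma_l(1-\omega_l)\}$. Then $\mathbb E[\Gamma]\le\sum_l\omega_l^3w_l\to0$, so (11) tends to zero in probability. Hence, uniformly over kernels,
$$\Lambda(\vartheta,x)\ge\Lambda(\vartheta,Z)-o_P(1).$$
By (10),
$$\mathbb P\big(\Lambda(\vartheta,x)>V/2\big)-\mathbb P\big(\Lambda(\vartheta,Z^0)>V/2\big)\ge2\Phi(\sqrt V/2)-1-o(1).$$
The left side is at most $\mathbb P(\vartheta\notin\Theta)$ plus the maximal total variation error of the kernel on $\Theta$. Therefore $\liminf\delta_N\ge2\Phi(\sqrt V/2)-1$.

As $\varepsilon\to0$, $V$ tends to $(b-2)\lim(s^4z^5)/\{10\pi(b+3)\}$. If $\lambda<\infty$, this equals $4C_{b,L}^2\lambda^2$. If $\lambda=\infty$, it can be made arbitrarily large through the choice of $B$. $\square$

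### 5.6 Proof of Theorem 5

Sufficiency follows from Proposition 2 if $b\le2$, and from Proposition 3(ii) if $b>2$.

For necessity, suppose that $Ns^{2b}\ge c>0$ along a subsequence. Take $\rho\le1/5$ from Lemma 9 with $\varepsilon=1/2$. Let $\mathcal A=\{l\}$ with $l=\lfloor\rho/s\rfloor$. For large $N$, Lemma 9 and (9) give $1/2\le G\le1-4\rho^2$.

Let $a=\pm a_0/\sqrt N$, where $a_0>0$ satisfies $(\pi\rho)^{2b}a_0^2\le4Lc$. Both densities $f_a$ then belong to $\mathcal F$. By Lemma 10, the two laws of $(D_1,\dots,D_N)$ are at distance at most
$$2\Phi\big(a_0\sqrt{1-4\rho^2}\big)-1+o(1).$$
The two laws of a direct sample of size $\lfloor(1-\eta)N\rfloor$ are at distance
$$2\Phi\big(a_0\sqrt{1-\eta}\big)-1+o(1).$$
A kernel cannot increase total variation, so the deficiency is at least half the difference. It stays away from zero when $0\le\eta<4\rho^2$. $\square$

### 5.7 Proof of Proposition 1

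Assumption (A1) is immediate. Under (S), the law of $\Delta e$ does not depend on $N$. It is nondegenerate because the errors have a density. This gives (A2) and the form of $s^2$.

Assume (D). Let $S=\sum_j(t_j-\bar t)^2\sim J^3\Delta^2/12$, $s_0^2=1/(IS)$ and $\ell=-f_\epsilon'/f_\epsilon$. Note that $2S'\sim S$.

**Upper bound on $s$.** Consider the error $e'$ of Section 2.4 for a fixed $\chi$. We index the errors of the half design by $i$, and set
$$U=J'^{-1/2}\sum_i\epsilon_i,\qquad U'=S'^{-1/2}\sum_it'_i\epsilon_i.$$
Both are asymptotically normal with constant variance, so their squares are uniformly integrable. The residuals differ from the $\epsilon_i$ by at most $\bar d=(|U|+\sqrt3|U'|)/\sqrt{J'}$. Taylor's formula gives
$$\sqrt{S'}e'=\frac{\sum_it'_i\chi(\epsilon_i)}{\sqrt{S'}}+U'\left(1-\frac{\sum_it_i'^2\chi'(\epsilon_i)}{S'}\right)-U\,\frac{\sum_it'_i\chi'(\epsilon_i)}{\sqrt{J'S'}}+O\big(\sqrt{J'}\,\bar d\,(\bar d\wedge1)\big).$$
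The factors multiplying $U'$ and $U$ are bounded. They converge in probability to $1-\mathbb E\chi'(\epsilon)$ and to $0$. By uniform integrability, the last two terms tend to zero in $\mathbb L^2$. Since $\sum_it'_i=0$ and $\mathbb E\chi'(\epsilon)=\mathbb E[\chi\ell(\epsilon)]$, we obtain
$$S'\,\mathbb E[e'^2]\to v(\chi):=\operatorname{Var}\big\{\chi(\epsilon)+(1-\mathbb E[\chi\ell(\epsilon)])\,\epsilon\big\}.$$
The map $v$ is continuous on $\mathbb L^2(f_\epsilon)$, and $v(\ell/I)=1/I$. The sequence $(\chi_i)$ is dense in this space. Writing $W^{(i)}$ for the variable $W$ built from $\chi_i$, we get
$$\min_{i\le\log N}\mathbb E[(W^{(i)})^2]\le(1+o(1))s_0^2.\tag{12}$$
The left side is the risk of an equivariant estimator. Hence $s^2\le(1+o(1))s_0^2$.

**Lower bound on $s$, and (A2).** Let $H$ be smooth and nondecreasing, with bounded derivative. We require $H(x)=x$ on $[-As_0,As_0]$ and $|H(x)|\le|x|\wedge2As_0$. Adding $h(t_j-\bar t)$ to each $\epsilon_j$ adds $h$ to $e$. Finite Fisher information implies differentiability in quadratic mean, so we may differentiate at $h=0$:
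$$\mathbb E[H'(e)]=\mathbb E\Big[H(e)\sum_j(t_j-\bar t)\ell(\epsilon_j)\Big].$$
The Cauchy–Schwarz and Chebyshev inequalities yield, for $A>1$,
$$\mathbb E[e^2\wedge4A^2s_0^2]\ge s_0^2\,\mathbb P(|e|\le As_0)^2\ge s_0^2\big(1-2A^{-2}-o(1)\big).$$
Letting $A\to\infty$ gives $s\sim s_0$. It also follows that $\limsup s_0^{-2}\,\mathbb E(e^2-4A^2s_0^2)_+\le2A^{-2}$, which implies (A2). $\square$

### 5.8 Proof of Theorem 7

Let $\tau_i^2=\mathbb E[(W^{(i)})^2\wedge1]$, and let $\hat\tau_i^2$ be its empirical version on the first $N_0$ individuals. Its variance is at most $\tau_i^2/N_0$. For every $\varepsilon\in(0,1)$, Chebyshev's inequality gives
$$\mathbb P\Big(\exists i\le\log N:\ |\hat\tau_i^2-\tau_i^2|>\varepsilon(\tau_i^2+m^{-5/2})\Big)\le\frac{m^{5/2}\log N}{4\varepsilon^2N_0}.$$
The right side tends to zero, because $N_0\ge m^{2b}$ and $b>2$. With probability tending to one, the selected index $\hat\imath$ therefore satisfies
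$$(1-\varepsilon)\tau_{\hat\imath}^2\le(1+\varepsilon)\min_{i\le\log N}\tau_i^2+2\varepsilon m^{-5/2}.\tag{13}$$
This index depends only on the errors of the first $N_0$ individuals. Conditionally on it, the setting of Section 2.2 holds with $\tau=\tau_{\hat\imath}$.

For (i), it suffices to consider subsequences along which $s^2m^{5/2}\to\lambda<\infty$, since otherwise $\delta_N\to1$. By (12), (13) and Proposition 1, $\tau_{\hat\imath}^2m^{5/2}\le\lambda+o_P(1)$. Proposition 3(i) gives the upper bound. Theorem 4 gives the matching lower bound, which holds even for kernels that use $f_\epsilon$.

For (ii), the choice $\chi_1=0$ has $\tau_1^2\le\operatorname{Var}(\epsilon)/(2S')\le Cs^2$ in both regimes, by Proposition 1. If $b\le2$, we use this choice and Proposition 2. If $b>2$ and $Ns^{2b}\to0$, we use it with Proposition 3(ii). If $b>2$ and $s^2m^{5/2}\to0$, then (13) gives $\tau_{\hat\imath}^2m^{5/2}=o_P(1)$. Proposition 3(i) then applies with $\lambda$ arbitrarily small. $\square$
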